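# Universal Gauss–Seidel schedules for linear systems with general $H$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an invertible $H$-matrix, the unrelaxed Gauss–Seidel method converges under every periodic schedule that updates all unknowns. For a nonsingular general $H$-matrix it may fail, and we show that even the symmetric sweep fails in cases where it has been claimed to converge. We ask whether one schedule, depending only on the order $n\ge3$, can serve every such matrix for which some schedule converges. We prove that these universal schedules exist and that their least length lies between $n(n-1)$ and $2n^3$. If convergence must survive arbitrary extra updates appended to each pass, the least length has exact order $n^3$. For matrices with symmetric zero pattern, we characterize the universal schedules and show that their least length lies between $n\lceil\log_2n\rceil$ and twice that number. It is exactly $2n+1$ if these matrices are also irreducible. Some exactly computed examples illustrate the results.

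## 1. Introduction

Let $A=(a_{ij})\in\mathbb C^{n\times n}$ be nonsingular, with nonsingular diagonal part $D_A$, and consider
$$Ax=b.\tag{1.1}$$
Write $\langle n\rangle=\{1,\dots,n\}$, and let $B=(b_{ij})=I-D_A^{-1}A$ be the Jacobi matrix. One Gauss–Seidel update solves the $i$th equation for $x_i$. It multiplies the error by $R_i$, the identity matrix with its $i$th row replaced by that of $B$. For a word $w=w_1\cdots w_N$ over $\langle n\rangle$, put
$$H_w=R_{w_1}R_{w_2}\cdots R_{w_N},\tag{1.2}$$
so that the updates are performed from right to left.

A *schedule* is a word that contains every letter. Repeating it solves (1.1) from every initial vector if and only if $\rho(H_w)<1$. The forward, backward and symmetric methods (FGS, BGS and SGS) are the schedules $n\cdots1$, $1\cdots n$ and $1\cdots n\,n\cdots1$. Since $R_i^2=R_i$ and rotating $w$ does not change $\rho(H_w)$, SGS has effective length $2n-2$.

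For invertible $H$-matrices, that is, when $\rho(|B|)<1$, every schedule converges [4]. Zhang, Ye, Zhong and Luo [12] studied the general $H$-matrices of [3], for which $\rho(|B|)=1$ is allowed, and showed that FGS and BGS can fail. They also stated that SGS converges for every nonsingular general $H$-matrix without an irreducible, generalized diagonally equipotent $2\times2$ principal submatrix [12, Theorem 4.27; see also Corollary 4.17]. One short schedule would then serve the whole class. This is not the case.

**Example 1.1.** Let
$$A=\begin{bmatrix}2&1&1\\-1&1&0\\-1&0&1\end{bmatrix},\qquad\text{so that}\qquad H_{SGS}=\frac12\begin{bmatrix}0&1&1\\0&-1&-1\\0&-1&-1\end{bmatrix}.$$
The matrix $A$ is irreducible and diagonally dominant, $\det A=4$, and it has no $2\times2$ submatrix of the excluded kind. Yet $-1$ is an eigenvalue of $H_{SGS}$. The gap in [12] is that the auxiliary matrix of order $2n$ in the proof of its Theorem 4.16 is not irreducible.

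This suggests a problem. *Is there another fixed schedule that does what SGS was believed to do, and how long must it be?*

Call a nonsingular general $H$-matrix *admissible* if none of its irreducible diagonal blocks with singular comparison matrix has a single directed cycle as its digraph. Let $\mathscr A_n$ be the set of admissible matrices of order $n$. The superscripts "irr" and "sym" restrict this set to irreducible matrices and to matrices with symmetric zero pattern.

A schedule is *universal* for a class $\mathscr K$ if $\rho(H_w)<1$ for all $A\in\mathscr K$. The least length of such a schedule is denoted by $\ell(\mathscr K)$. A schedule $w$ is *robustly universal* if $wu$ is universal for $\mathscr A_n$ for every word $u$, including the empty word. The least length of such a schedule is denoted by $\ell^*_n$.

**Theorem 1.2.** *Let $n\ge3$. A nonsingular general $H$-matrix has a convergent schedule if and only if it is admissible. Moreover:*

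1. $\ell(\mathscr A_n^{\rm irr,sym})=2n+1$;
2. $n\lceil\log_2n\rceil\le\ell(\mathscr A_n^{\rm sym})\le2n\lceil\log_2n\rceil$;
3. $n(n-1)\le\ell(\mathscr A_n)\le2n^3$;
4. $(\tfrac1{12}-o(1))\,n^3\le\ell^*_n\le2n^3$;
5. $\ell(\mathscr A_n^{\rm irr})\ge(n-1)\sqrt{(n-2)/2}$.

Thus, for irreducible matrices with symmetric pattern, an optimal replacement for SGS costs just three more updates per pass. If either hypothesis is dropped, no bounded number of sweeps is universal. All the lower bounds use only integer matrices. Parts 3 and 5 do not determine the order of growth.

We mention the other related work known to us.

- Schneider [10] described iteration matrices of $M$-splittings through the paths and circuits of $A$. Our expansion in Section 3 is in that spirit.
- Lubachevsky and Mitra [7] treated asynchronous iteration for nonnegative matrices of spectral radius one.
- Random orders are studied in [8] for the Hermitian case and in [5] for invertible $H$-matrices.
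- Aracena, Gadouleau, Richard and Salinas [1] asked for one update word that fixes every monotone Boolean network, and proved a quadratic lower bound and a cubic upper bound. Their question is the closest in form to ours.

We know of no earlier study of universal schedules for general $H$-matrices. Damping and preconditioning, which change the update itself, are not considered here.

Section 2 collects preliminary facts, and Section 3 introduces runs and test matrices. Symmetric patterns are treated in Section 4 and arbitrary patterns in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

A matrix is a *general $H$-matrix* if its comparison matrix is a possibly singular $M$-matrix. A nonsingular matrix is a general $H$-matrix if and only if its diagonal entries are nonzero and $\rho(|B|)\le1$ (see [3]).

The digraph of $A$ has an arc $i\to j$ when $i\ne j$ and $a_{ij}\ne0$. The *blocks* of $A$ are its principal submatrices on the strong components of this digraph. A block is *critical* if the modulus of its Jacobi matrix has spectral radius one, or equivalently if its comparison matrix is singular. A block is *normalized* if that modulus is row stochastic, that is, if the block is diagonally equipotent. When a word acts on a block, letters outside the block act as the identity.

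A *factor* of a word consists of consecutive letters. A *subsequence* need not be consecutive.

**Lemma 2.1.** *Let $A$ be a nonsingular general $H$-matrix and $w$ a schedule. Then $\rho(H_w)$ is the maximum of the corresponding spectral radii of the blocks. The value for a noncritical block is less than one. A critical block can be normalized by a positive diagonal similarity, which does not change its value.*

*Proof.* The Frobenius normal form of $A$ makes all the $R_i$ block triangular simultaneously. A diagonal similarity of a block induces the same similarity of each $R_i$. Scaling by a Perron vector, we may assume that all row sums of $|B|$ in the block equal its spectral radius $r$. An update then does not increase the maximum norm, and it leaves the updated entry at most $r$ times that norm in modulus. Every entry is updated, so $\|H_w\|_\infty\le r$ on the block. ∎

The *gain* of an arc is $g(i,j)=b_{ij}/|b_{ij}|$. The gain $g(P)$ of a walk $P$ is the product of the gains of its arcs. The next lemma is a form of the classical equality case of Taussky's theorem (see [6, 11]).

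**Lemma 2.2.** *Consider a normalized block of order at most $n$.*

1. *If some closed walk has gain different from $1$, the block is nonsingular.*
2. *If, for some vertices $i$ and $c$, all walks from $i$ to $c$ of length at most $2n-1$ have the same gain, the block is singular.*

*Proof.* Suppose that $Bz=z\ne0$. At a vertex $x$ where $|z_x|$ is maximal, $z_x$ is a convex combination, with positive weights, of the numbers $g(x,y)z_y$ over the arcs $x\to y$. All these numbers therefore equal $z_x$. By irreducibility, $|z_x|$ is constant and
$$z_x=g(x,y)z_y\quad\text{for every arc }x\to y.\tag{2.1}$$
Hence every closed walk has gain $1$, which proves part 1.

For part 2, choose shortest paths $P_x$ from $i$ to $x$ and $Q_x$ from $x$ to $c$, and put $z_x=g(Q_x)$. Comparing the walks $P_xQ_x$ and $P_x(x\to y)Q_y$ gives (2.1). Thus $Bz=z$. ∎

## 3. Runs, test matrices and their properties

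**Definition 3.1.** Place a token on a vertex $i$ of a normalized block, and read a word $v$ from left to right. Whenever the letter read is the token's current vertex, the token must move along one outgoing arc. Otherwise it stays where it is. Any walk that it can trace in this way is a *run of $v$ from $i$*. The vertex $i$ is *coherent for $v$* if any two runs of $v$ from $i$ that end at the same vertex have the same gain.

**Lemma 3.2.** *The following hold for a normalized block.*

1. *If $i_0i_1\cdots i_m$ is a run of $v$, then $i_0\cdots i_{m-1}$ is a subsequence of $v$, but $i_0\cdots i_m$ is not.*
2. *The $i$th absolute row sum of $H_v$ is at most $1$, with equality if and only if $i$ is coherent for $v$.*
3. *A vertex coherent for $v$ is coherent for every prefix of $v$.*
4. *If some vertex is coherent for every prefix of $w^\infty=www\cdots$, then $\rho(H_w)=1$. Otherwise $\rho(H_w)<1$.*

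*Proof.* The token matches the letters $i_0,i_1,\dots$ at the earliest possible positions of $v$. This gives part 1.

We have $e_i^TR_c=e_i^T$ for $c\ne i$, and $e_i^TR_i=\sum_jb_{ij}e_j^T$. By induction,
$$(H_v)_{ij}=\sum_{\text{runs }i=i_0,\dots,i_m=j}b_{i_0i_1}\cdots b_{i_{m-1}i_m}.\tag{3.1}$$
Since $|B|$ is stochastic, the moduli of these products, taken over all runs from $i$, sum to $1$. Part 2 is now the triangle inequality and its equality case.

Two runs of a prefix that end at the same vertex can be continued in the same way. This gives part 3.

In the first case of part 4, $\|H_w^k\|_\infty=1$ for all $k$. In the second case, part 3 gives a $k$ for which no vertex is coherent for $w^k$, and then $\|H_w^k\|_\infty<1$. ∎

**Corollary 3.3.** *If a nonsingular general $H$-matrix is not admissible, then $\rho(H_w)=1$ for every schedule $w$.*

*Proof.* On a directed cycle, each word has only one run from each vertex. Apply Lemmas 2.1 and 3.2. ∎

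The same obstruction is familiar for Markov chains; see, for instance, [2].

**Definition 3.4.** Let $\Gamma$ be a strongly connected loopless digraph on $V\subseteq\langle n\rangle$, with $|V|\ge2$, and let $Z\subseteq V$. The *test matrix* $A(\Gamma,Z)$ of order $n$ is defined as follows. The entry $a_{ii}$ is the outdegree of $i$ if $i\in V$, and is $1$ otherwise. For an arc $i\to j$, we put $a_{ij}=1$ if $i\in Z$ and $a_{ij}=-1$ if $i\notin Z$. All other entries are zero.

The block on $V$ is normalized. Arcs starting in $Z$ have gain $-1$, and all other arcs have gain $1$. By Lemma 2.2, *$A(\Gamma,Z)$ is admissible whenever $\Gamma$ is not a directed cycle and some cycle of $\Gamma$ contains exactly one vertex of $Z$.*

**Definition 3.5.** Regard a schedule $w$ as a cyclic word. A *gap* of a letter $c$ is the factor strictly between two consecutive occurrences of $c$. A letter that occurs $k$ times thus has $k$ gaps. For distinct letters $a,b,c$, we say that $w$ *separates $a$ and $b$ at $c$* if some gap of $c$ contains exactly one of the letters $a,b$. A path $a-c-b$ in a graph is then called *separated*.

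## 4. Convergence for matrices with symmetric zero pattern

In this section, a pair of opposite arcs is identified with an undirected edge.

**Lemma 4.1.** *If the graph of a nonsingular normalized block with symmetric pattern contains a path separated by the schedule $w$, then $\rho(H_w)<1$.*

*Proof.* Let the path be $a-c-b$, where some gap of $c$ contains $a$ but not $b$. Suppose that a vertex $i$ is coherent for all prefixes of $w^\infty$. Observe that a token shuttling between $c$ and a neighbour $x$ is at $c$ immediately after each reading of $x$.

Lead the token from $i$ to $c$. Choose a copy of the gap that begins more than one period after the token arrives. Let $x$ be the last letter from $\{a,b\}$ before that copy, and let the token shuttle between $c$ and $x$ until this occurrence of $x$ has been read. The token is now at $c$.

The factor that follows, up to and including the $c$ that closes the gap, contains no $b$ and has $cac$ as a subsequence. During this factor the token can follow either $c\to b$ or $c\to a\to c\to b$. In both cases it then waits at $b$. Coherence gives
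$$g(c,a)g(a,c)=1.\tag{4.1}$$

Now let $P$ and $P'$ be any walks from $i$ to $c$. Continue both by shuttling between $c$ and $a$. After a sufficiently late reading of $a$, both runs are at $c$, and by (4.1) their gains are $g(P)$ and $g(P')$. These gains are therefore equal. Lemma 2.2 makes the block singular, a contradiction. ∎

For trees there is a converse.

**Lemma 4.2.** *Let $T$ be a tree on at least three letters, and let $Z$ be one class of its bipartition. If the schedule $w$ separates no path $a-c-b$ of $T$, then $\rho(H_w)=1$ for the admissible matrix $A(T,Z)$.*

*Proof.* In the two-sided word $\cdots www\cdots$, divide the occurrences of each vertex $c$ into groups. Two consecutive occurrences belong to the same group if no neighbour of $c$ lies between them. By hypothesis, each gap of $c$ contains all the neighbours of $c$ or none of them. Hence, for each edge $\{a,c\}$, the groups of $a$ and the groups of $c$ alternate.

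Label the successive groups of one vertex by successive even integers. Since $T$ is a tree, this extends to a labelling of all groups such that, for each edge, the alternating groups of its two ends carry successive integers.

Give the token the label of the next occurrence of its current vertex. Waiting leaves this label unchanged, and each move raises it by one. So two runs of a prefix of $w^\infty$ with the same start and the same end have the same length. Along any walk, the arc gains alternate between $1$ and $-1$, so these two runs have the same gain. Lemma 3.2 completes the proof. ∎

**Theorem 4.3.** *Let $n\ge3$. A schedule is universal for $\mathscr A_n^{\rm sym}$ if and only if it separates $a$ and $b$ at $c$ for all distinct $a,b,c$. Consequently,*
$$n\lceil\log_2n\rceil\le\ell(\mathscr A_n^{\rm sym})\le2n\lceil\log_2n\rceil.$$

*Proof.* A critical block of a matrix in $\mathscr A_n^{\rm sym}$ has a connected graph with at least three vertices, so it contains a path $a-c-b$. Sufficiency follows from Lemmas 2.1 and 4.1. Necessity follows from Lemma 4.2, applied to a tree with three vertices.

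The bounds use the usual binary coding of separating systems [9]. Suppose that $c$ occurs $k$ times in a universal schedule. The other $n-1$ letters must lie in distinct nonempty sets of gaps of $c$. Hence $n-1\le2^k-1$, which gives the lower bound.

For $1\le r\le\lceil\log_2n\rceil$, let the word $X_r$ list the letters $i$ for which the $r$th binary digit of $i-1$ is $0$, and let $Y_r$ list the others. Concatenate the words $X_rX_rY_rY_r$. Given distinct $a,b,c$, choose $r$ such that exactly one of $a,b$ lies in $X_r$. If $c$ lies in $X_r$, then its gap inside $X_rX_r$ contains precisely the other letters of $X_r$, and so separates $a$ and $b$. The case where $c$ lies in $Y_r$ is the same. ∎

**Theorem 4.4.** *Let $n\ge3$ and $X=3\,4\cdots n$. The schedule*
$$w=X\,2\,X\,1\,2\,1\,2\tag{4.2}$$
*is universal for $\mathscr A_n^{\rm irr,sym}$, and no shorter schedule is. Thus $\ell(\mathscr A_n^{\rm irr,sym})=2n+1$.*

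*Proof.* In (4.2), each letter $c$ of $X$ has a gap that contains every letter except $1$ and $c$. The letter $2$ has a gap that contains only $1$. So, at each $c\ne1$, the letter $1$ is separated from every third letter.

Suppose that a connected graph on $\langle n\rangle$ has no separated path. Then every neighbour of $1$ is a leaf, so the graph is the star with centre $1$. But $1$ has a gap containing only $2$, and therefore the path $2-1-3$ is separated. This contradiction, with Lemmas 2.1 and 4.1, proves universality.

Now let $w$ be any schedule of length at most $2n$. By Lemma 4.2, it suffices to find a tree on all of $\langle n\rangle$ with no separated path. If some letter occurs only once, the star centred at that letter is such a tree.

Otherwise every letter occurs exactly twice. Form a graph $G$ by joining $a$ and $c$ when their occurrences alternate cyclically, that is, when $a$ lies in both gaps of $c$. If $G$ is connected, take any spanning tree of $G$.

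If $G$ is disconnected, let $K$ be a component. The occurrences of the letters of $K$ cut the cyclic word into intervals. We claim that both occurrences of any letter $x\notin K$ lie in the same interval. Indeed, each letter of $K$ lies in just one gap of $x$, and letters in different gaps of $x$ do not alternate. Since $K$ is connected, all of $K$ lies in one gap of $x$, which proves the claim.

Choose a nonempty interval and let $S$ be its set of letters. After a rotation, $w$ is a word over $S$ followed by a word over the nonempty complement $S'$. For $c\in S$, all occurrences of letters of $S'$ lie in one gap of $c$. The same holds with $S$ and $S'$ exchanged. So any spanning tree of the complete bipartite graph on $S$ and $S'$ has no separated path. ∎

We also recover a correct version of the statement in [12] for symmetric patterns.

**Corollary 4.5.** *Let $A$ be a nonsingular irreducible general $H$-matrix with symmetric pattern. If some index has both a smaller and a larger neighbour, then SGS converges. On the other hand, for $n\ge3$, no concatenation of forward and backward sweeps is universal for $\mathscr A_n^{\rm irr,sym}$.*

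*Proof.* In SGS, one gap of $c$ contains exactly the letters larger than $c$, so Lemmas 2.1 and 4.1 apply. In any concatenation of forward and backward sweeps, each gap of $1$ is empty or contains all the other letters. Apply Lemma 4.2 to the star with centre $1$. ∎

## 5. Convergence for matrices with arbitrary zero pattern

We first construct a universal schedule. Let $F=1\,2\cdots n$, and let $F_j$ be $F$ with the letter $j$ deleted.

**Theorem 5.1.** *The schedule*
$$W=F^{2n}F_1^{2n}F_2^{2n}\cdots F_n^{2n},$$
*of length $2n^3$, satisfies $\|H_W\|_\infty<1$ on every nonsingular normalized block whose digraph is not a directed cycle. Hence $W$ is robustly universal.*

*Proof.* Let $C$ be a shortest cycle of the block. If $C$ contained every vertex, then an arc not on $C$ would create a shorter cycle. So $C$ misses a vertex, and there is an arc $c\to j$ with $c$ on $C$ and $j$ not on $C$.

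Suppose that $i$ is coherent for $W$. Let $P$ be any walk from $i$ to $c$ of length at most $2n-1$. Each copy of $F$ moves the token at least once, so the token can complete $P$ during $F^{2n}$. Let it then circle $C$ until the factor $F_j^{2n}$ begins.

A token that stays on $C$ moves at least $2n$ times during this factor, and so leaves $c$ at least twice. Send the token to $j$ at the first of these departures, or alternatively at the second. In both cases it waits at $j$ until the factor ends. We obtain two runs of the same prefix of $W$, both ending at $j$, with gains
$$g(P)\,g(C)^r\,g(c,j)\qquad\text{and}\qquad g(P)\,g(C)^{r+1}\,g(c,j)$$
for some $r\ge0$.

Coherence gives $g(C)=1$. The prefix does not depend on $P$, so coherence also shows that $g(P)$ is independent of $P$. By Lemma 2.2 the block is singular, a contradiction.

Thus $\|H_W\|_\infty<1$. By Lemma 3.2, $\|H_{Wu}\|_\infty\le\|H_W\|_\infty\|H_u\|_\infty<1$ for every word $u$. Lemma 2.1 gives robust universality. ∎

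Together with Corollary 3.3, this proves the first assertion of Theorem 1.2.

**Remark 5.2.** If the pattern of a nonsingular normalized block as in Theorem 5.1 is known, a much shorter schedule suffices. List the vertices of $C$ along its arcs, ending at $c$. Write this list twice, and follow it by the remaining letters. The resulting schedule has length at most $2n-1$. The doubled list avoids $j$ and makes a token on $C$ leave $c$ twice, so the proof above applies to a sufficiently late copy of it. The lower bounds below therefore measure the cost of not knowing the pattern.

The next lemma is the main tool for these bounds. Part of the schedule is used as a reset word, in the sense of automata theory, so that the token completes a whole number of laps in each period. Universality then forces every vertex inserted into a cycle to cost at least one full lap.

Fix a letter $d$ and a linear order on $E=\langle n\rangle\setminus\{d\}$. For $S\subseteq E$, let $\vec S$ be the word that lists $S$ in this order.

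**Lemma 5.3.** *Let $v=d\,v'v''$ be universal for $\mathscr A_n$, where $v''$ contains no $d$ and has $\vec E$ as a subsequence. Let $\nu(S)$ be the largest $k$ such that $(d\vec S)^k$ is a subsequence of $v$. Then*
$$\nu(S)\ge n-|S|\qquad\text{for every nonempty }S\subseteq E.$$

*Proof.* Since $\nu(E)\ge1$, it suffices to prove that $\nu(S)>\nu(T)$ when $S$ is nonempty and $T=S\cup\{j\}$ with $j\in E\setminus S$. Clearly $\nu(S)\ge\nu(T)$.

Let $\Gamma$ be the union of the two directed cycles with vertex sequences $d\vec S$ and $d\vec T$. The matrix $A(\Gamma,\{d\})$ is admissible.

Every run of $v''$ ends at $d$. Indeed, a token cannot leave $d$ during $v''$. A run avoiding $d$ would be increasing, so its whole vertex sequence would be a subsequence of $v''$, contrary to Lemma 3.2(1).

A run of $v$ from $d$ therefore consists of some number $k$ of complete laps, each along one of the two cycles. By Lemma 3.2(1), $(d\vec S)^k$ is a subsequence of $v$, so $k\le\nu(S)$. If $k<\nu(T)$, then the whole vertex sequence of the run, including its final $d$, is a subsequence of $(d\vec T)^{\nu(T)}$, and hence of $v$. This again contradicts Lemma 3.2(1). Thus
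$$\nu(T)\le k\le\nu(S).$$

If $\nu(S)=\nu(T)$, then all runs of $v$ from $d$ end at $d$ with gain $(-1)^{\nu(S)}$. By (3.1), $e_d^TH_v=\pm e_d^T$, which contradicts universality. ∎

**Theorem 5.4.** *Let $n\ge3$. A schedule universal for $\mathscr A_n$ updates every unknown at least $n-1$ times. Hence $\ell(\mathscr A_n)\ge n(n-1)$.*

*Proof.* Let $d$ be the letter whose first occurrence in the schedule $w$ comes last. Write $w=v''d\,v'$ at that occurrence, and order $E$ by first occurrence. Lemma 5.3 applies to the rotation $d\,v'v''$. For each $a\ne d$, it shows that this rotation has $(da)^{n-1}$ as a subsequence. ∎

For a robustly universal schedule, we can append the reset word ourselves, and so choose the order freely.

**Theorem 5.5.** *Let $w$ be robustly universal, and let $\sigma$ be any word of $m$ distinct letters, where $1\le m\le n-1$. Then $\sigma^{\,n-m-1}$ is a subsequence of $w$. Consequently, $\ell_n^*\ge(\frac1{12}-o(1))\,n^3$.*

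*Proof.* Choose a letter $d$ outside $\sigma$, and order $E$ so that $\sigma=\vec S$ for some $S\subseteq E$. The word $d\,w\,\vec E$ is a rotation of $w\,\vec E\,d$, and so it is universal. By Lemma 5.3, it has $(d\sigma)^{n-m}$ as a subsequence. Since $\vec E$ contains no $d$, all these copies of $\sigma$ except possibly the last lie inside $w$. This proves the first assertion.

For the second we count subsequences in pieces of $w$, much as in [1, Lemma 5]. Let $w$ have length $N$, where we may assume $N\le n^3$. Put $m=\lfloor n/2\rfloor$ and $L=\lfloor m^2/3\rfloor$. Delete from $w$ all but its $m$ least frequent letters. The remaining word has length at most $Nm/n$. Cut it into pieces of length $L$, the last possibly shorter. This takes at most $Nm/(nL)$ cuts.

The number of arrangements of the $m$ letters that occur as subsequences of one piece is at most the product of the letter frequencies in that piece. This product is at most $(L/m)^m\le(m/3)^m$. There are at most $n^3$ pieces, and for large $n$,
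$$n^3(m/3)^m<(m/e)^m\le m!.$$
So some arrangement $\sigma$ is a subsequence of no piece. Each of its $n-m-1$ successive copies must cross a cut, and different copies cross different cuts. Therefore
$$N\ge\frac{nL(n-m-1)}{m}=\Big(\frac1{12}-o(1)\Big)n^3.\qquad∎$$

The test matrices in Lemma 5.3 are in general reducible. A superlinear bound holds even if only irreducible matrices have to be served.

**Theorem 5.6.** *For $n\ge3$, we have $\ell(\mathscr A_n^{\rm irr})\ge(n-1)\sqrt{(n-2)/2}$.*

*Proof.* Let $w$, of length $N$, be universal for $\mathscr A_n^{\rm irr}$. Let $c$ and $d$ be its two least frequent letters, and let $k$ be the larger of their frequencies. Then $N\ge(n-1)k$, so it suffices to show that $n-2\le2k^2$.

List the other letters as $x_1,\dots,x_{n-2}$ in order of first occurrence. Let $t$ be a position of $c$ in $w^\infty$, and let $0\le r\le n-2$. Define $f_r(t)$ as the earliest position at which a subsequence $x_1\cdots x_rd$ beginning after $t$ can end. Then $f_r(t+N)=f_r(t)+N$, and $f_r(t)$ is nondecreasing in $r$.

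Let $t\le N$. The word $x_1\cdots x_r$ is a subsequence of the second copy of $w$. So $f_r(t)$ is an occurrence of $d$ in the first two copies, or the first occurrence of $d$ in the third. Hence $f_r(t)$ changes at most $2k$ times as $r$ increases. There are at most $k$ such positions $t$. If $n-2>2k^2$, it follows that $f_r=f_{r+1}$ for some $r$.

For this $r$, let $\Gamma$ be the Hamiltonian cycle
$$c\to x_1\to\cdots\to x_{r+1}\to d\to x_{r+2}\to\cdots\to x_{n-2}\to c$$
together with the arc $x_r\to d$, where $x_0=c$. Then $A(\Gamma,\{d\})\in\mathscr A_n^{\rm irr}$.

A token that leaves $c$ at position $t$ next leaves $d$ at position $f_r(t)=f_{r+1}(t)$, whichever route it takes. From $d$ back to $c$ it has no choice. Hence all runs from $c$ of a given prefix of $w^\infty$ leave $d$ equally often, and so have the same gain. Lemma 3.2 gives $\rho(H_w)=1$, a contradiction. ∎

This completes the proof of Theorem 1.2.

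## 6. Numerical examples

For $n=3$, the schedule (4.2) is $w=3231212$. It updates the unknowns in the order $2,1,2,1,3,2,3$.

**Example 6.1.** Let $A_c=A(T_c,\{c\})$, where $T_c$ is the path on $\langle3\rangle$ with centre $c$. These three matrices are renumberings of the matrix $A_1$ of Example 1.1. Table 6.1 gives the exact spectral radii.

*Table 6.1. Spectral radii of four schedules.*

| Matrix | FGS | BGS | SGS | $w$ |
|---|---|---|---|---|
| $A_1$ | $1$ | $1$ | $1$ | $0$ |
| $A_2$ | $1$ | $1$ | $1/2$ | $1/2$ |
| $A_3$ | $1$ | $1$ | $1$ | $0$ |

SGS converges only when the centre is numbered between its two neighbours, as Lemmas 4.1 and 4.2 predict. The schedule $w$ converges in all three cases, in agreement with Theorem 4.4.

**Example 6.2.** The same schedule is not universal for unsymmetric patterns. In the notation of Lemma 5.3, take $d=1$, $\vec E=32$ and the rotation $v=1212323$. Then $\nu(\{3\})=\nu(E)=1$, and the corresponding test matrix is
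$$A=\begin{bmatrix}1&0&1\\-1&1&0\\-1&-1&2\end{bmatrix}.$$
It is irreducible and admissible, with $\det A=4$. Direct computation gives $H_wx=-x_3(1,1,1)^T$, so $\rho(H_w)=1$.

## 7. Conclusions

Among nonsingular general $H$-matrices, critical blocks that are directed cycles are the only obstruction to convergence of unrelaxed Gauss–Seidel under some schedule. All other matrices of order $n$ are served by one fixed schedule, though not by the symmetric sweep.

For $n\ge3$, the least length of a universal schedule is exactly $2n+1$ for irreducible symmetric patterns and has order $n\log n$ for all symmetric patterns. For arbitrary patterns it has order $n^3$ if convergence must survive appended updates.

Without that last requirement, we have shown only that $n(n-1)\le\ell(\mathscr A_n)\le2n^3$. The orders of growth of $\ell(\mathscr A_n)$ and $\ell(\mathscr A_n^{\rm irr})$ remain open.
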